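# A short proof of the leave-one-out identity for optimal kernel machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Kowalczyk's identity says that three quantities attached to an optimal kernel machine have the same expectation: the true margin error, the empirical margin error and the fraction of support vectors. We give a short, self-contained proof. It rests on the observation that an instance of zero cost does not appear in the equation characterizing the minimizers. The proof also covers machines whose optimal bias is not unique, a case the original argument overlooks. There the identity holds if a test instance counts as an error when every minimizer gives it positive cost, while it can fail for every rule that selects a single minimizer.

## 1 Introduction

A kernel machine trained by minimizing a regularized risk is a combination of kernel functions centred at some of the training patterns, its support vectors. Their number determines the cost of evaluating the machine and also carries information about its accuracy. For the optimal hyperplane, Vapnik [13] bounded the expected classification error by the expected fraction of support vectors, using the leave-one-out theorem of Lunts and Brailovsky [9].

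Kowalczyk [8, Theorem 2.6] turned this bound into an identity for analytic kernels and convex differentiable costs. He did so by counting *margin errors*, that is, instances of positive cost. Later work has gone in other directions. Steinwart [12] bounds the number of support vectors asymptotically, and Campi and Garatti [2] obtain confidence intervals for the risk from the number of active or violated constraints. Raginsky and Recht [11] and Hanneke and Kontorovich [7] give margin bounds for hard margin machines. The only earlier proof of the identity known to us is the one in [8].

In this paper we derive the identity from the equation "gradient equals zero", used as a necessary *and* sufficient condition. Its inner product with one test function identifies the coefficients of the machine. Deleting one vanishing term from it relates the full sample to the reduced one, in both directions at once. The equation itself is well known [4, 12], and a coordinate form of it is used in [8]. Our contribution is the shorter route from it to the identity, and the treatment of the bias.

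Section 2 contains the whole proof. Section 3 compares it with the original and discusses the assumptions.

## 2 Main results

Let $(x_1,y_1),\dots,(x_l,y_l)\in X\times Y$ be a training sample. Let $\mathcal H$ be a reproducing kernel Hilbert space on $X$ with kernel $k$, and put $k_i:=k(x_i,\cdot)$, so that $\langle f,k_i\rangle=f(x_i)$ for $f\in\mathcal H$. Fix $\lambda>0$, $\beta\in\{0,1\}$ and a Borel cost function $c:X\times Y\times\mathbb R\to[0,\infty)$.

A *machine* is a pair $w=(f,b)\in\mathcal H\times\mathbb R$, and it predicts $f(x)+\beta b$. If $\beta=0$ we set $b=0$. Its regularized risk on the first $m\ge1$ instances is

$$R_m(w):=\sum_{i=1}^m c_i(w)+\frac\lambda2\|f\|^2,\qquad c_i(w):=c\big(x_i,y_i,\,y_i-f(x_i)-\beta b\big).\tag{1}$$

We denote by $M_m$ the nonempty¹ set of minimizers of $R_m$. All its elements have the same $f$, since otherwise the midpoint of two of them would be better, for the convex costs considered below. For $m=l$, given an expansion

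$$f=\sum_{i=1}^l\alpha_ik_i\tag{2}$$

of this function, the *support vectors* are the $x_i$ with $\alpha_i\neq0$. We write $N:=\#\{i:\alpha_i\ne0\}$.

### 2.1 Uniqueness of the expansion

We need one classical fact, which is stated without proof in [8]. The covering argument below is Mityagin's [10].

**Lemma 2.1.** *A nonzero real analytic function $g$ on an open connected set $X\subset\mathbb R^n$ vanishes only on a set of Lebesgue measure $0$.*

**Proof.** At each zero of $g$, some partial derivative of $g$ is nonzero, by the identity theorem. Taking one of least order, we see that the point belongs to one of the countably many sets $\{h=0,\ \partial_jh\ne0\}$, where $h$ is $g$ or a partial derivative of $g$ of some order. Such a set meets each line parallel to the $j$th axis in isolated points, so it has measure $0$ by Fubini's theorem. Q.E.D.

**Standing assumptions.** These are implied by the assumptions of [8].

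1. The domain $X\subset\mathbb R^n$ is open and connected, $Y\subset\mathbb R$ is a Borel set, and $k$ is real analytic.
2. For each $(x,y)$, the function $\xi\mapsto c(x,y,\xi)$ is convex and differentiable, and vanishes at $0$.
3. The instances are iid, the distribution of $x$ has a density, and $1<l\le\dim\mathcal H$.

Put $a_i(w):=\lambda^{-1}\frac{\partial c}{\partial\xi}\big(x_i,y_i,\,y_i-f(x_i)-\beta b\big)$. The minimizers of a differentiable convex function are exactly its critical points. Applied to the cost, whose minimum is $0$, this gives

$$c_i(w)=0\iff a_i(w)=0.\tag{3}$$

Applied to $R_m$, in which $c_i$ has gradient $-\lambda a_i(w)(k_i,\beta)$, it gives

$$w\in M_m\iff (f,0)=\sum_{i=1}^m a_i(w)\,(k_i,\beta).\tag{4}$$

In particular, an expansion (2) exists.

**Theorem 2.2.** *With probability 1, the expansion (2) is unique, and $\alpha_i=a_i(w)$ for every $i$ and every $w\in M_l$.*

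**Proof.** By symmetry it suffices to consider $i=l$. Fix $x_1,\dots,x_{l-1}$. The span of the functions $k(x,\cdot)$, $x\in X$, is dense in $\mathcal H$, so its dimension is at least $l$. It therefore contains a function $g\ne0$ that vanishes at $x_1,\dots,x_{l-1}$. This function is analytic, so $g(x_l)\neq0$ with probability 1 by Lemma 2.1.² For any expansion (2) and any $w\in M_l$, equations (2) and (4) give

$$\alpha_l\,g(x_l)=\langle f,g\rangle=a_l(w)\,g(x_l).$$

Dividing by $g(x_l)$ finishes the proof. Q.E.D.

### 2.2 Leave-one-out identity

**Lemma 2.3.** *If $c_l(w)=0$, then $w\in M_l\iff w\in M_{l-1}$.*

**Proof.** By (3) we have $a_l(w)=0$, so the equation in (4) is the same for $m=l$ and for $m=l-1$. Q.E.D.

For a machine $w$, a set $M$ of machines and a fresh instance $(x,y)$, the *empirical* and *true risks of margin error* are

$$
\begin{aligned}
R_{emp}[w]&:=\#\{i: c_i(w)>0\}/l,\\
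R_{exp}[M]&:=\operatorname{Prob}\big[c(x,y,y-f(x)-\beta b)>0\ \text{ for all }(f,b)\in M\big].
\end{aligned}
$$

For a single machine, $R_{exp}[w]:=R_{exp}[\{w\}]$ is the true risk of [8].

**Theorem 2.4.** *For any choice of $w^{(l)}\in M_l$,*

$$\mathbf E\,R_{exp}[M_{l-1}]=\mathbf E\,R_{emp}[w^{(l)}]=\frac{\mathbf E\,N}{l}.\tag{5}$$

**Proof.** By Theorem 2.2 and (3), with probability 1 we have $\alpha_i\neq0\iff c_i(w)>0$ for every $i$ and every $w\in M_l$. Hence $R_{emp}[w^{(l)}]=N/l$, which gives the second equality.

By Lemma 2.3, $c_l$ has a zero in $M_l$ exactly when it has one in $M_{l-1}$. So, with probability 1,

$$\alpha_l\ne0\iff c_l(w)>0\ \text{ for all }w\in M_{l-1}.\tag{6}$$

The left side has probability $\mathbf E N/l$, because permuting the sample permutes the coefficients. The right side has probability $\mathbf E\,R_{exp}[M_{l-1}]$, because $(x_l,y_l)$ is independent of the first $l-1$ instances. Q.E.D.

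The statement in [8] takes the minimizer to be unique. Then $M_{l-1}=\{w^{(l-1)}\}$, and (5) is precisely [8, Theorem 2.6]:

**Corollary 2.5 (Kowalczyk's identity).** *If the minimizer $w^{(l-1)}$ is unique with probability 1, then*

$$\mathbf E\,R_{exp}[w^{(l-1)}]=\mathbf E\,R_{emp}[w^{(l)}]=\frac{\mathbf E\,N}{l}.\tag{7}$$

Two companion results of [8] follow in this case. Applying (6) to each instance in turn shows that the number of leave-one-out margin errors equals $N$ with probability 1. If every prediction of the wrong sign has positive cost, (7) bounds the expected misclassification rate of $w^{(l-1)}$ by $\mathbf EN/l$.

## 3 Discussion of results

**Comparison with the original proof.** The argument in [8] starts from the Representer Theorem and shows that a Gram determinant is nonzero almost everywhere on $X^l$. It then transfers the problem to $\mathbb R^l$ by a feature map in order to compute the coefficients. Here those three steps are replaced by the inner product of (4) with $g$.

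Next, [8] proves the two directions of the leave-one-out equivalence separately. One uses the critical point condition, and the other is a contradiction obtained by comparing the full and reduced risks at their two minimizers. Here both directions are the one-line Lemma 2.3.

The closing symmetry step is the idea behind the Lunts–Brailovsky theorem [9], which [8] cites. It also underlies Efron's identity for random convex hulls [5] and the sampling lemma of Gärtner and Welzl [6]. Applying Lemma 2.1 to one random point while the others are fixed is a familiar device in interpolation; see [3].

**Non-unique bias.** The uniqueness proof in [8, Theorem 2.2] concerns $f$ only, and the optimal $b$ need not be unique (cf. [1]). Any measurable rule selecting $w^{(l-1)}\in M_{l-1}$ satisfies $R_{exp}[w^{(l-1)}]\ge R_{exp}[M_{l-1}]$. By Theorem 2.4, the rule satisfies (7) if and only if these two risks agree with probability 1. Thus (5) contains every case in which (7) is true.

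The two risks agree if $\beta=0$, or if the cost is strictly convex, such as $|\xi|^p$ with $p>1$. In these cases the minimizer is unique.

They also agree for classification with $Y=\{\pm1\}$, $\beta=1$ and cost $(y\xi)_+^p$, $p>1$. Indeed, suppose that $M_m$ has two elements. Then $R_m$ is constant on the segment joining them, so each convex term $c_i$ is affine in $b$ there. For this cost, that forces $c_i=0$. Now (3) and (4) give $f=0$, so all the labels agree and $M_m=\{(0,b):y_1b\ge1\}$. Each of these machines has positive cost exactly on the instances labelled $-y_1$.

For $\epsilon$-insensitive regression with a bias, however, (7) can fail for every rule. Take $l=2$, $\beta=1$, a Gaussian kernel, the uniform distribution on $X\times Y=(0,1)^2$, and $c=(|\xi|-\frac14)_+^2$. All the assumptions of [8] hold. A minimizer for one instance has $R_1=0$, so it predicts a constant and $R_{exp}[w^{(1)}]\ge\frac12$. With probability $\frac34$ we have $|y_1-y_2|\le\frac12$, and then the machine $(0,(y_1+y_2)/2)$ attains $R_2=0$. Therefore

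$$\mathbf E\,R_{emp}[w^{(2)}]\le\tfrac14<\tfrac12\le\mathbf E\,R_{exp}[w^{(1)}].$$

So, in the generality of [8], the set $M_{l-1}$ in (5) cannot be replaced by one of its elements.

**Role of the assumptions.** Lemma 2.3 uses neither analyticity, nor the density, nor the bound $l\le\dim\mathcal H$. When the minimizers are unique, it says that $c_l(w^{(l)})=0$ exactly when $c_l(w^{(l-1)})=0$, for every sample. Taking probabilities then gives the first equality in (7) for any continuous kernel, any distribution and any $l\ge2$.

**Costs with corners.** An extension to the hinge and linear $\epsilon$-insensitive costs is announced without proof in [8]. The present argument gives one for every convex $c\ge0$ with $c(x,y,0)=0$.

By the sum and chain rules for subdifferentials of continuous convex functions, $w\in M_m$ if and only if the equation in (4) holds for some numbers $a_i$ such that $\lambda a_i$ is a subgradient of $c(x_i,y_i,\cdot)$ at $y_i-f(x_i)-\beta b$. The value $a_i=0$ is allowed exactly when $c_i(w)=0$. For $m=l$, the proof of Theorem 2.2 still forces $a_i=\alpha_i$ with probability 1. Deleting or inserting the term with $a_l=0$ then gives (6), and hence

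$$\mathbf E\,R_{exp}[M_{l-1}]=\mathbf EN/l.$$

For the empirical risk we get only $R_{emp}[w^{(l)}]\le N/l$, since a support vector at a corner of the cost may have cost zero.

## Footnotes

¹ Existence is taken for granted in [8] and is routine under the standing assumptions. The condition $R_m(w)\le R_m(0)$ bounds $\|f\|$. If $\beta=1$, moving $b$ to the nearest point of the interval spanned by the numbers $y_i-f(x_i)$ increases no cost. So it suffices to minimize over a closed ball, on which a continuous convex function attains its minimum.

² No measurable choice of $g$ is needed. The event that some $g\in\mathcal H$ vanishes at $x_1,\dots,x_{l-1}$ but not at $x_l$ is the Borel event $k_l\notin\operatorname{span}(k_1,\dots,k_{l-1})$, and Fubini's theorem is applied to this event. The right side of (6) is also Borel. It says that $\min R_l>\min R_{l-1}$, and both minima are infima over a countable dense set, since continuity of $k$ makes $\mathcal H$ separable.
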